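\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}_k}

\title{Understanding the Hashing Trick Without Counting Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing maps a vector $x\in\R^n$ to $\R^m$ by adding each coordinate,
with a random sign, to a random one of $m$ buckets. Freksen, Kamma and Larsen
(2018) determined, up to constant factors, how small $\|x\|_\infty/\|x\|_2$ must
be for this map to preserve $\|x\|_2^2$ within a factor $1\pm\eps$ with
probability $1-\delta$. Their proof enumerates labeled Eulerian multigraphs. A
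later proof by Jagadeesan (2019) uses Lata{\l}a's moment inequalities.

We give a short elementary proof with explicit constants. The positive direction
follows from the fact that there are $s^{2q}$ words of length $2q$ over $s$
letters, together with a bound on the truncated exponential series. The negative
direction follows from the probability of an explicit collision event. We also
show that the original statement fails at two edges of its range, when $\delta$
tends to $1$ and when $m$ is just below $2/(\eps^2\delta)$, and we correct it
there.
\end{abstract}

\section{Introduction}

Many algorithms for high-dimensional data begin with {\em dimensionality
reduction}: they apply a random linear map that shortens the vectors and nearly
preserves their Euclidean norms. The basic guarantee goes back to Johnson and
Lindenstrauss~\cite{JL84}. We recall it for context only. Throughout, $\lg$ is
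the logarithm to base $2$.

\begin{lemma}[Distributional JL Lemma]
Given $n$ and $\eps,\delta\in(0,1/2]$, one can draw an $m\times n$ matrix $A$
with $m=O(\eps^{-2}\lg\frac1\delta)$ so that each non-zero $x\in\R^n$ satisfies
\begin{equation}\label{eq:JL}
\Pr\left[\,\left|\|Ax\|_2^2-\|x\|_2^2\right|<\eps\|x\|_2^2\,\right]\ge1-\delta\;.
\end{equation}
\end{lemma}

\paragraph{Feature Hashing.}
The time needed to compute $Ax$ is governed by the number of non-zero entries in
a column of $A$. Kane and Nelson~\cite{KN14} brought this number down to
$O(\eps^{-1}\lg\frac1\delta)$. {\em Feature hashing}, proposed by Weinberger
et al.~\cite{WDL09}, uses just one. Choose $h:[n]\to[m]$ and
$\sigma\in\{-1,1\}^n$ uniformly and independently, and put $a_{ij}=\sigma_j$ if
$h(j)=i$ and $a_{ij}=0$ otherwise. From now on $A=(a_{ij})$ is this matrix, and
we say that coordinate $j$ {\em lands in bucket} $h(j)$.

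A collision between two large coordinates distorts the norm substantially. Unless
$m$ is very large, \eqref{eq:JL} can therefore be guaranteed only when
$\|x\|_\infty/\|x\|_2$ is small. Freksen, Kamma and Larsen~\cite{FKL18} found how
small it has to be. The purpose of this paper is a simpler proof of their
theorem.

\subsection{Main results}

Define $\nu(m,\eps,\delta)$ as the supremum of all $v\in[0,1]$ with the property
that \eqref{eq:JL} holds for all $n$ and all non-zero $x\in\R^n$ with
$\|x\|_\infty\le v\|x\|_2$.\footnote{As in~\cite{J19}, we make the quantifier
over $n$ explicit. For a fixed $n$, every $v<1/\sqrt n$ has the property
vacuously.}

\begin{notation}
Write $p=\lg\frac1\delta$, $L_1=\lg\frac{\eps m}{p}$,
$L_2=\lg\frac{\eps^2m}{p}$ and, when $L_2>0$,
\begin{equation*}
\nu_0=\sqrt\eps\cdot\min\left\{\frac{L_1}{p},\sqrt{\frac{L_2}{p}}\right\}\;.
\end{equation*}
\end{notation}

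\begin{theorem}\label{th:main}
Let $C=2^{28}$ and $D=1/42$. For all $\eps\in(0,1)$, $\delta\in(0,1/2]$ and
$m\in\mathbb N^+$, the value $\nu=\nu(m,\eps,\delta)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $m\ge\frac{2}{\eps^2\delta}$, then $\nu=1$.
\item[(b)] If $m<\frac{Dp}{\eps^2}$, then $\nu=0$.
\item[(c)] If $\frac{Cp}{\eps^2}\le m<\frac{2}{\eps^2\delta}$, then
$\nu\ge\nu_0/50$. Moreover $\nu\le50\nu_0$, except possibly when
\begin{equation}\label{eq:window}
\eps<\frac19\qquad\text{and}\qquad
(1-2\eps-2\delta)\cdot\frac{2}{\eps^2\delta}<m<\frac{2}{\eps^2\delta}\;.
\end{equation}
\end{enumerate}
\end{theorem}

This is the main theorem of~\cite{FKL18}, with explicit constants and two
corrections. The original statement allows every $\delta\in(0,1)$, and asserts
$\nu=O(\nu_0)$ in the window \eqref{eq:window} too. Section~\ref{sec:edges} shows
that it is false on both counts, and that $1/2$ may be replaced by any constant
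below $1$. Within the window we prove the lower bound and show that $\nu=1$
occurs, but we do not determine $\nu$ at every point. The window contains no
$m\le1.5/(\eps^2\delta)$, whereas the corresponding step of the original proof
needs $m\le1/(\eps^2\delta)$.

\paragraph{Proof Technique.}
Denote the error and the failure probability of a non-zero vector $x$ by
\begin{equation*}
Z(x)=\|Ax\|_2^2-\|x\|_2^2\;,\qquad F(x)=\Pr\left[|Z(x)|\ge\eps\|x\|_2^2\right]\;,
\end{equation*}
so that \eqref{eq:JL} says $F(x)\le\delta$. Let $\ones$ be the all-ones vector in
$\R^k$. If $F(\ones)>\delta$, then $\nu\le1/\sqrt k$. Part~(c) rests on two
lemmas, one for each direction.

\begin{lemma}\label{l:moment}
Let $x$ be a unit vector with $\|x\|_\infty\le v$, let $r\ge2$ be even, let
$\lambda>0$, and put $\theta=e^2\lambda/m$. If
$\theta e^{3v\sqrt{2r\lambda}}\le1/2$, then
\begin{equation*}
\E[Z(x)^r]\le(r/\lambda)^r\exp\left(2m\theta^2e^{4\lambda v^2}\right)\;.
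\end{equation*}
\end{lemma}

\begin{lemma}\label{l:event}
Suppose $\eps^2m\ge8$. Let $k,u,t$ be positive integers with $u,t\le k/2$,
$u\le m/2$ and $\max\{t^2/u,2t\}\ge2\eps k$, and put $\mu=ku/m$. Then
\begin{equation*}
F(\ones)\ge\frac12\cdot4^{-\mu}\left(\frac{\mu}{4t}\right)^t\;.
\end{equation*}
\end{lemma}

Each lemma accounts for both branches of $\nu_0$. In Lemma~\ref{l:moment}, the
hypothesis controls interactions of three or more coordinates in a bucket, and
yields the first branch. The factor $e^{4\lambda v^2}$ comes from pairs, and
yields the second. In Lemma~\ref{l:event}, $t$ coordinates land in the buckets of
$u$ fixed coordinates. Taking $u=1$ creates one crowded bucket and gives the
first branch. Taking $u=k/2$ creates many collisions and gives the second.

\paragraph{Previous Results.}
Non-matching bounds on $\nu$ appeared in \cite{WDL09,DKS10,KN14,DKT17}. Freksen
et al.~\cite{FKL18} obtained the tight bound by estimating the high moments of
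$Z$ from both sides. They count edge-labeled Eulerian multigraphs with given
numbers of vertices, edges and components, optimize over two of these parameters
in several regimes, and apply the Paley--Zygmund inequality.

Jagadeesan~\cite{J19} extended the tradeoff to several non-zero entries per
column, for small $\eps$ and $\delta$. Her proof also estimates moments from both
sides, first for a single row and then for the sum of the rows, using
Lata{\l}a's theorems on Rademacher chaos and on independent
sums~\cite{L99,L97}. Skorski, Temperoni and Theobald~\cite{STT22} sharpened her
moment upper bounds numerically, using decoupling, majorization and a variant
of~\cite{L97}.

The proof below uses no graph enumeration, no inequalities for chaos, no
optimization of moment expressions, and no lower bounds on moments. It does not
recover the two-sided moment estimates of these papers, nor Jagadeesan's
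generalization.

\paragraph{Key Tool: Counting Words.}
Inside a single bucket, the expectation of a monomial does not depend on how its
indices are paired into edges. We may thus forget the graph and count all words
over the indices that occur. The resulting exponential generating function
diverges, but the $r$th moment involves only its terms of degree at most $r$.
Truncation replaces $e^y$ by $e^{\sqrt{2ry}}$, and what remains is a geometric
series. This observation takes the place of the case analyses in earlier proofs.

\subsection{Related Work}

Several ingredients of our proof are borrowed. Splitting $Z$ into rows, grouping
the monomials of a row by their number of distinct indices, and comparing term by
term with independent rows are due to Kane and Nelson~\cite[Section~4]{KN14}.
Jagadeesan~\cite{J19} first applied the row decomposition to the tight tradeoff,
and her argument is the closest to our Lemma~\ref{l:moment}. The way
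$\|x\|_\infty$ is extracted from a monomial follows~\cite{FKL18}. Bounding one
moment of a sum by a product of polynomials, one for each summand, is the idea
behind the upper bound in~\cite{L97}.

In the negative direction, the vectors $\ones$, the event of one crowded bucket
with Chebyshev's inequality for the other buckets, and the event of exactly one
collision all appear in~\cite{FKL18}. There the two events cover the cases left
over by the moment method. Collision events of this kind were used earlier
in~\cite[Section~5]{KN14}. Lemma~\ref{l:event} extends the crowded-bucket
argument to $u$ buckets and retains the number of ways to choose the colliding
coordinates, which makes the moment method unnecessary. Part~(a) is the standard
variance bound, and part~(b) reduces to a standard estimate for the $\chi^2$
distribution. We include both proofs.

For the sparse Johnson--Lindenstrauss transform on arbitrary vectors, proofs
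without graph counting were given in~\cite{CJN18,HT23}. Logarithmic gains like
those in $\nu_0$ also occur in recent inequalities for chaos in independent
sparse variables~\cite{DHWZ26}. We use none of these results.

\section{Counting Words}

Fix a unit vector $x$ with $\|x\|_\infty\le v$. Since $\sum_ia_{ij}^2=1$ for each
$j$,
\begin{equation*}
Z(x)=\sum_{i\in[m]}Z_i\;,\qquad\text{where}\quad
Z_i=\sum_{j\ne\ell}a_{ij}a_{i\ell}x_jx_\ell\;.
\end{equation*}
The variables $Z_i$ are identically distributed and have mean zero.

\begin{lemma}\label{l:words}
For all integers $q\ge2$ and $q_1,\dots,q_m\ge0$,
\begin{equation*}
0\le\E[Z_1^q]\le\sum_{s=2}^q\frac{s^{2q}\,v^{2(q-s)}}{s!\,m^s}
\qquad\text{and}\qquad
\E\Big[\prod_{i}Z_i^{q_i}\Big]\le\prod_{i}\E[Z_i^{q_i}]\;.
\end{equation*}
\end{lemma}

\begin{proof}
The power $Z_i^q$ is the sum of the monomials
$T_i(w)=\prod_{c=1}^{2q}a_{iw_c}x_{w_c}$ over the words $w\in[n]^{2q}$ with
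$w_1\ne w_2$, $w_3\ne w_4$, and so on. If some letter occurs an odd number of
times in $w$, its random sign gives $\E[T_i(w)]=0$. Otherwise the set $S$ of
letters of $w$ has some size $s$ with $2\le s\le q$, and
\begin{equation*}
0\le\E[T_i(w)]=m^{-s}\prod_{c=1}^{2q}x_{w_c}\le m^{-s}v^{2(q-s)}\prod_{j\in S}x_j^2\;.
\end{equation*}
There are at most $s^{2q}$ words over $S$, and
$\sum_{|S|=s}\prod_{j\in S}x_j^2\le(\sum_jx_j^2)^s/s!=1/s!$. This proves the
first claim.

For the second, expand $\prod_iZ_i^{q_i}$ into terms $\prod_iT_i(w^{(i)})$. If
two of the words share a letter, the term is identically zero, because a
coordinate lands in only one bucket. If not, its factors depend on disjoint sets
of columns and are independent. In both cases its expectation is at most the
non-negative number $\prod_i\E[T_i(w^{(i)})]$. Now sum over the words.
\end{proof}

\section{Bounding \texorpdfstring{$\nu(m,\eps,\delta)$}{nu}}

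Here we deduce Theorem~\ref{th:main} from Lemmas~\ref{l:moment}
and~\ref{l:event}, which are proved in Section~\ref{sec:lemmas}. The products
$\sigma_j\sigma_\ell$ with $j<\ell$ are orthonormal, and two coordinates collide
with probability $1/m$. Hence every $x$ satisfies
\begin{equation}\label{eq:variance}
\E[Z(x)^2]=\frac4m\sum_{j<\ell}x_j^2x_\ell^2=\frac2m\left(\|x\|_2^4-\|x\|_4^4\right)\;.
\end{equation}
Chebyshev's inequality gives $F(x)\le2/(\eps^2m)$, which proves part~(a).

For part~(b) we use two classical facts, neither of which is needed for part~(c).
The first is Stirling's formula: for $z>0$,
$\Gamma(z)=\sqrt{2\pi/z}\,(z/e)^ze^{\xi}$ with $0<\xi<1/(12z)$. The second is
Lindeberg's central limit theorem: sums of independent centered vectors in $\R^m$
with a fixed total covariance $\Sigma$ converge in distribution to $N(0,\Sigma)$
if a uniform bound on the norms of the summands tends to $0$. For a unit vector
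$x$, $Ax$ is such a sum, with $\Sigma=I/m$ and summands of norm at most
$\|x\|_\infty$. Thus, with $Y=\chi_m^2/m-1$,
\begin{equation}\label{eq:clt}
F(x)\to\Pr[|Y|\ge\eps]\qquad\text{as }\|x\|_\infty/\|x\|_2\to0\;.
\end{equation}

\begin{lemma}\label{l:zero}
If $\eps^2m<p/42$, then $\nu=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:clt} it suffices to show $\Pr[|Y|\ge\eps]>\delta$. The density of
$Y$ at $y>-1$ is
\begin{equation*}
f(y)=\frac{c_m}{1+y}\left((1+y)e^{-y}\right)^{m/2}\;,\qquad
c_m=\frac{(m/(2e))^{m/2}}{\Gamma(m/2)}\in\left[\frac{\sqrt m}{5},\frac{\sqrt m}{3}\right]\;,
\end{equation*}
where the bounds on $c_m$ come from Stirling's formula. Put $\tau=\eps\sqrt m$.
If $\tau\le1/3$, then $\eps\le1/3$ and $f\le\sqrt m/2$ on $[-\eps,\eps]$, so
$\Pr[|Y|\ge\eps]\ge1-\tau>\delta$.

If $\tau>1/3$, every $y\in[\eps,\eps+1/\sqrt m]$ satisfies $y\le2$ and
$y\le4\eps$. Since $(1+y)e^{-y}\ge e^{-y^2/2}$ for $y\ge0$, integrating over this
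interval gives
\begin{equation*}
\Pr[Y\ge\eps]\ge\tfrac1{15}e^{-4\tau^2}\ge2^{-4-6\tau^2}\ge2^{-42\tau^2}>2^{-p}=\delta\;.\qedhere
\end{equation*}
\end{proof}

In the rest of this section we assume the hypothesis of part~(c), namely
$2^{28}p\le\eps^2m<2^{p+1}$. As $p\ge1$, it forces $p>27$, and so
$2^{L_2}<2^{p+1}/p\le2^p$. Therefore
\begin{equation*}
28\le L_2\le p\;,\qquad L_1=L_2+\lg\tfrac1\eps>L_2\;,\qquad\nu_0\le\sqrt\eps\;.
\end{equation*}

\begin{lemma}
$\nu\ge\nu_0/50$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector with $\|x\|_\infty\le v=\nu_0/50$. We apply
Lemma~\ref{l:moment} with an even $r\in[p,2p]$ and $\lambda=8p/\eps$. Since
$8e^2<2^6$, we have $\theta\le2^{6-L_1}$ and $m\theta^2\le2^{12-L_2}p$. The two
branches of $\nu_0$ give, respectively,
\begin{equation*}
3v\sqrt{2r\lambda}\le\frac{17vp}{\sqrt\eps}\le\frac{17}{50}L_1\le\frac{\ln2}{2}L_1
\qquad\text{and}\qquad
4\lambda v^2=\frac{32pv^2}{\eps}\le\frac{\ln2}{2}L_2\;.
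\end{equation*}
The first shows $\theta e^{3v\sqrt{2r\lambda}}\le2^{6-L_1/2}\le1/2$, so the lemma
applies. The second shows $2m\theta^2e^{4\lambda v^2}\le2^{13-L_2/2}p\le p/2$. By
Markov's inequality,
\begin{equation*}
F(x)\le\eps^{-r}\,\E[Z(x)^r]\le\left(\frac{r}{8p}\right)^re^{p/2}\le4^{-p}\cdot2^p=\delta\;.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
Outside the window \eqref{eq:window}, $\nu\le50\nu_0$.
\end{lemma}

\begin{proof}
Let $K=\max\{(p/L_1)^2,p/L_2\}$, so that $\nu_0=\sqrt{\eps/K}$. We repeatedly use
$\lfloor y\rfloor\ge y/2$ for $y\ge1$.

Suppose first that $K\ge256$. Set $L=L_1$ if $K=(p/L_1)^2$, and $L=L_2$
otherwise. Either way $p/L\ge16$, so $t=\lfloor p/(4L)\rfloor$ satisfies $t\ge4$
and $t\ge p/(8L)$. Choose $k$ and $u$ as follows.
\begin{itemize}
\item If $L=L_1$, take $u=1$ and $k=\lfloor t^2/(2\eps)\rfloor$. Then $k\ge2t$,
$t^2/u\ge2\eps k$, and $k\ge t^2/(4\eps)\ge K/(256\eps)$.
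\item If $L=L_2$, then $(p/L_1)^2<p/L_2$, that is, $(L_1/L_2)^2>p/L_2\ge256$.
Hence $\lg\frac1\eps=L_1-L_2\ge1$ and $\eps\le1/2$. Take
$u=\lfloor t/(2\eps)\rfloor$ and $k=2u$. Then $t\le u\le p/(2\eps)\le m/2$,
$2t\ge2\eps k$, and $k\ge t/(2\eps)\ge K/(16\eps)$.
\end{itemize}
In both cases Lemma~\ref{l:event} applies. As $p2^L$ equals $\eps m$ in the first
case and $\eps^2m$ in the second, in both cases $\mu=ku/m$ satisfies
\begin{equation*}
\frac{t^2}{8p2^L}\le\mu\le\frac{t^2}{2p2^L}\;.
\end{equation*}
Using $L\ge28$, we get $\mu\le t\le p/112$ and
$\mu/(4t)\ge1/(256L2^L)\ge2^{-2L}$. Since $p\ge28$,
\begin{equation*}
F(\ones)\ge2^{-1-2\mu-2Lt}\ge2^{-1-p/56-p/2}>2^{-p}=\delta\;.
\end{equation*}
Thus $\nu\le1/\sqrt k\le16\nu_0$.

Now suppose that $K<256$. Then $\sqrt\eps<16\nu_0$, and it is enough to show
$\nu\le3\sqrt\eps$. This is trivial if $\eps\ge1/9$. Otherwise, being outside the
window means $2(1-2\eps-2\delta)/(\eps^2m)\ge\delta$. Let
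$k=\lfloor2/\eps\rfloor$ and $\eta=\binom k2/m$, so that
\begin{equation*}
\frac{2(1-\eps)^2}{\eps^2m}<\eta\le\frac{2}{\eps^2m}\le\frac12\;.
\end{equation*}
If exactly one pair of coordinates collides, then $|Z(\ones)|=2\ge\eps k$. Hence
\begin{equation*}
F(\ones)\ge\eta\prod_{i=1}^{k-2}\left(1-\frac im\right)\ge\eta(1-\eta)\;.
\end{equation*}
If $\eta>2\delta$, this exceeds $\delta$ because $\eta\le1/2$. If
$\eta\le2\delta$, it exceeds $2(1-\eps)^2(1-2\delta)/(\eps^2m)\ge\delta$. So
$\nu\le1/\sqrt k\le\sqrt\eps$.
\end{proof}

\section{Bounding the Error \texorpdfstring{$\|Ax\|_2^2-\|x\|_2^2$}{}}\label{sec:lemmas}

It remains to prove the two lemmas stated in the introduction.

\subsection{Upper Bounding \texorpdfstring{$\E[Z(x)^r]$}{the Moments}}

For $0\le d\le r$ we have $(2d)!\le d!\,(2r)^d$. Consequently, for every $y\ge0$,
\begin{equation}\label{eq:trunc}
\sum_{d=0}^r\frac{y^d}{d!}\le\sum_{d=0}^r\frac{(2ry)^d}{(2d)!}\le e^{\sqrt{2ry}}\;.
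\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:moment}]
Let $G=\sum_{q=2}^r\lambda^q\,\E[Z_1^q]/q!$. By the multinomial theorem and
Lemma~\ref{l:words},
\begin{equation*}
\frac{\lambda^r}{r!}\,\E[Z(x)^r]
\le\sum_{q_1+\dots+q_m=r}\ \prod_{i\in[m]}\frac{\lambda^{q_i}\,\E[Z_i^{q_i}]}{q_i!}
\le(1+G)^m\le e^{mG}\;.
\end{equation*}
The middle step uses that $\E[Z_1]=0$ and that all moments of $Z_1$ are
non-negative. As $r!\le r^r$, it suffices to show
$G\le2\theta^2e^{4\lambda v^2}$.

Substitute the bound on $\E[Z_1^q]$ from Lemma~\ref{l:words} and write $q=s+d$.
Since $q!\ge s!\,d!$ and $s^s/s!\le e^s$,
\begin{equation*}
G\le\sum_{s=2}^r\sum_{d=0}^r
\frac{\lambda^{s+d}}{s!\,d!}\cdot\frac{s^{2s+2d}\,v^{2d}}{s!\,m^s}
\le\sum_{s=2}^r\theta^s\sum_{d=0}^r\frac{(\lambda v^2s^2)^d}{d!}\;.
\end{equation*}
For $s=2$ the inner sum is at most $e^{4\lambda v^2}$. For $s\ge3$ it is at most
$e^{sv\sqrt{2r\lambda}}$ by \eqref{eq:trunc}, and $s\le3(s-2)$. Therefore
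\begin{equation*}
G\le\theta^2\left(e^{4\lambda v^2}+\sum_{s\ge3}\left(\theta e^{3v\sqrt{2r\lambda}}\right)^{s-2}\right)
\le\theta^2\left(e^{4\lambda v^2}+1\right)\le2\theta^2e^{4\lambda v^2}\;.\qedhere
\end{equation*}
\end{proof}

\subsection{Lower Bounding \texorpdfstring{$F(\ones)$}{the Failure Probability}}

\begin{proof}[Proof of Lemma~\ref{l:event}]
Call the first $u$ coordinates {\em targets}, and let $B=h([u])$. Let
$\mathcal E$ be the event that
\begin{enumerate}
\item the targets land in distinct buckets;
\item exactly $t$ of the other $k-u$ coordinates land in $B$; and
\item each of these $t$ coordinates has the sign of the target in its bucket.
\end{enumerate}
The first condition has probability at least $(1-u/m)^u$. Also
$\binom{k-u}{t}\ge(k/(2t))^t$, because $k-u\ge k/2\ge t$, and $1-y\ge4^{-y}$ for
$y\in[0,1/2]$. Hence
\begin{equation*}
\Pr[\mathcal E]\ge\left(1-\frac um\right)^u\binom{k-u}{t}\left(\frac{u}{2m}\right)^t
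\left(1-\frac um\right)^{k-u-t}\ge4^{-\mu}\left(\frac{\mu}{4t}\right)^t\;.
\end{equation*}

Condition on $\mathcal E$, on the set of coordinates that land in $B$, and on
their buckets and signs. If $t_j$ coordinates join the $j$th target, then the
buckets in $B$ contribute
\begin{equation*}
\sum_{j\in[u]}\left((t_j+1)^2-(t_j+1)\right)=\sum_{j\in[u]}(t_j^2+t_j)
\ge\max\{t^2/u,2t\}\ge2\eps k
\end{equation*}
to $Z(\ones)$. Here we used the Cauchy--Schwarz inequality and $t_j^2\ge t_j$.

Under the conditioning, the remaining coordinates are hashed uniformly and
independently into the other $m-u\ge m/2$ buckets, with independent uniform
signs. By \eqref{eq:variance}, their contribution $W$ to $Z(\ones)$ has
$\E[W^2]\le4k^2/m$, so $\Pr[|W|\ge\eps k]\le4/(\eps^2m)\le1/2$. Whenever
$|W|<\eps k$ we have $Z(\ones)>\eps k$. Thus $F(\ones)\ge\Pr[\mathcal E]/2$.
\end{proof}

Theorem~\ref{th:main} is now proved.

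\section{The Edges of the Range}\label{sec:edges}

This section justifies the two differences between Theorem~\ref{th:main} and the
statement in~\cite{FKL18}. The proof above does not depend on it.

\paragraph{Error Probability Close to $1$.}
Fix $\eps$ and $m$ with $\eps^2m\le2$, and let $\delta\to1$. Then $p\to0$, so for
any constant $C$ we eventually have $Cp/\eps^2\le m<2/(\eps^2\delta)$. But
$\nu_0\to\infty$ while $\nu\le1$. So $\delta$ must be bounded away from $1$.

Any bound $\delta\le\delta_0<1$ will do, with $C$ and $D$ depending on
$\delta_0$. Indeed, let $1/2<\delta\le\delta_0$. Part~(a) is unaffected. The
range in part~(c) is empty once $C\ge4/\lg(1/\delta_0)$. For part~(b), take
$\sqrt D\le\min\{1/3,1-\delta_0\}$. Then $\tau<\sqrt D$ in the proof of
Lemma~\ref{l:zero}, and its first case gives
$\Pr[|Y|\ge\eps]\ge1-\tau>\delta$.

\paragraph{Target Dimension Close to $2/(\eps^2\delta)$.}
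Chebyshev's inequality is never tight for feature hashing, so $\nu$ reaches $1$
slightly before the threshold in part~(a).

\begin{proposition}\label{p:strict}
For every $\eps\in(0,1)$ and $m$ we have $\sup_xF(x)<2/(\eps^2m)$, where $x$
ranges over the unit vectors of all dimensions.
\end{proposition}

\begin{proof}
By \eqref{eq:variance}, $F(x)\le2(1-\|x\|_\infty^4)/(\eps^2m)$. If $F(x)$ tended
to $2/(\eps^2m)$ along some sequence, then $\|x\|_\infty\to0$ along it. By
\eqref{eq:clt} we would get $\Pr[|Y|\ge\eps]=2/(\eps^2m)=\E[Y^2]/\eps^2$. This
forces $|Y|\in\{0,\eps\}$ almost surely, which is impossible since $Y$ has a
density.
\end{proof}

Given any $C$ and $\eps$, choose $m$ with
$\eps^2m\ge\max\{8,C\lg(\eps^2m)\}$, and let
$\delta=\max\{\sup_xF(x),1/(\eps^2m)\}$. By Proposition~\ref{p:strict},
$\delta<1/4$ and $Cp/\eps^2\le m<2/(\eps^2\delta)$. It follows that $L_2\le p$
and $\nu_0\le\sqrt\eps$. Yet $\nu=1$ by the choice of $\delta$. Since $\eps$ is
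arbitrary, $\nu=O(\nu_0)$ cannot hold on the whole range of part~(c).

In~\cite{FKL18} the discrepancy arises in the last case of the upper bound on
$\nu$. That case uses $k^2/(2m)\ge2\delta$ with $k=2/\eps$, which is equivalent
to $m\le1/(\eps^2\delta)$.

\end{document}
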